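# A short convergence proof for the cautious Riemannian BFGS method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the two convergence results of Huang, Absil and Gallivan for the Riemannian BFGS method with cautious update, isometric vector transport and weak line search. (i) If the initial level set is compact and the gradient is Lipschitz continuous with respect to the transport, then the gradient norms have limit inferior zero, with no convexity assumption. (ii) If the iterates converge with vanishing steps to a nondegenerate minimizer at which the Hessian is Hölder continuous, then the unit step size is eventually acceptable, and using it gives Q-superlinear convergence. In (ii), the retraction is $C^2$, the transport differs from the identity by the order of the step, and the update threshold tends to zero with the gradient. The last condition is implicit in the original analysis, and the other conditions are shown to follow from the original hypotheses.

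## 1 Introduction

In Euclidean space, the BFGS method can fail to converge when the cost function is not convex [Dai13]. Li and Fukushima [LF01] restored global convergence by skipping the update when the observed curvature is too small. Their analysis rests on the trace–log-determinant potential of Byrd and Nocedal [BN89]. On Riemannian manifolds, BFGS methods were analyzed under convexity assumptions in [RW12, HGA15]. Huang, Absil and Gallivan [HAG18] then introduced a cautious method that needs neither convexity nor the differentiated retraction. Their main results are global convergence [HAG18, Theorem 4.2] and local superlinear convergence [HAG18, Theorem 5.3 and Corollary 5.2].[^1]

Their global proof counts the updates at which several bounds hold simultaneously, and it treats finitely and infinitely many accepted updates separately. Their local proof uses an auxiliary transport satisfying a locking condition, parallel translation, square roots of transported Hessians and an infinite product. It also imports results from [GQA12, HAG15, HGA15, Hua13, RW12].

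This paper proves both results without those devices. The global result is Theorem 4.1, under the original compactness and Lipschitz assumptions. The local result is Corollary 5.1, under Assumptions 5.1–5.3. These follow from the original local hypotheses together with continuity of the update threshold at zero, which [HAG18] uses tacitly. Two observations shorten the argument.

1. The number $\phi_k$ that measures the defect of the search direction is at most the potential $\psi_k$. If the gradients stay away from zero, then $\phi_k\to\infty$. This forces $\psi_k$ to be eventually nonincreasing, which is a contradiction. Skipped updates need no separate analysis.
2. Near the minimizer, the method is a Euclidean BFGS update in one fixed chart, followed by a congruence close to the identity. The trace of the Hessian approximation grows at most linearly, while the steps decay geometrically. The whole effect of the congruence is therefore a summable additive error.

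The Euclidean ingredients are known, and they are reproved here. The potential, and its second use with the Hessian as inner product, come from [BN89]. The closest recent work is Rodomanov's analysis of strongly convex problems [Rod24], which contains the form of the potential identity used below, the estimate behind Lemma 4.2, and the averaging argument of Theorem 5.1. Related averaging arguments appear in [JJM24, DJYZ26]. Using the potential in a proof by contradiction is familiar from [NW06, Theorem 6.5]. Coordinates are used in [THYL26] for a different algorithm, which runs Euclidean BFGS in a chart.

Section 2 fixes notation and Section 3 recalls the method. Sections 4 and 5 contain the global and local analyses, and Section 6 concludes.

[^1]: Statement numbers from [HAG18] refer to the authors' manuscript.

## 2 Notation

Let $\mathcal M$ be a smooth $d$-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$; see [AMS08] for background. A retraction is a $C^1$ map $R:\mathrm T\mathcal M\to\mathcal M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. An isometric vector transport assigns to each $\xi\in\mathrm T_x\mathcal M$ a linear isometry $\mathcal T_\xi:\mathrm T_x\mathcal M\to\mathrm T_{R_x(\xi)}\mathcal M$. It need not depend continuously on $\xi$.

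In any inner product space, $y^\flat$ denotes the functional $\langle y,\cdot\rangle$. For a symmetric positive definite operator $B$ and vectors with $\langle s,y\rangle>0$, put

$$
\mathrm{BFGS}(B,s,y)=B-\frac{Bs\,(Bs)^\flat}{\langle s,Bs\rangle}+\frac{y\,y^\flat}{\langle s,y\rangle}. \tag{1}
$$

## 3 Riemannian BFGS Method with Cautious Update

The method of [HAG18] is recalled in Algorithm 1.

**Algorithm 1** (Cautious RBFGS method).

*Input:* a $C^1$ function $f:\mathcal M\to\mathbb R$ that is bounded below; a retraction $R$ and an isometric vector transport $\mathcal T$; a point $x_0$; a symmetric positive definite operator $\mathcal B_0$ on $\mathrm T_{x_0}\mathcal M$; a nondecreasing function $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(t)>0$ for $t>0$.

For $k=0,1,2,\dots$, while $g_k:=\operatorname{grad}f(x_k)\ne0$:

1. Set $\eta_k=-\mathcal B_k^{-1}g_k$ and $h_k(t)=f(R_{x_k}(t\eta_k))$.
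2. Choose $\alpha_k>0$ satisfying at least one of
$$
h_k(0)-h_k(\alpha_k)\ge\chi_1\,h_k'(0)^2/\|\eta_k\|^2, \tag{2}
$$
$$
h_k(0)-h_k(\alpha_k)\ge-\chi_2\,h_k'(0). \tag{3}
$$
3. Set $\xi_k=\alpha_k\eta_k$, $x_{k+1}=R_{x_k}(\xi_k)$, $\mathcal T_k=\mathcal T_{\xi_k}$ and
$$
s_k=\mathcal T_k\xi_k,\qquad y_k=\beta_k^{-1}g_{k+1}-\mathcal T_kg_k,\qquad \tilde{\mathcal B}_k=\mathcal T_k\mathcal B_k\mathcal T_k^{-1},
$$
where $\beta_k$ is any number with $|\beta_k^{-1}-1|\le L_\beta\|\xi_k\|$.
4. Set
$$
\mathcal B_{k+1}=\begin{cases}\mathrm{BFGS}(\tilde{\mathcal B}_k,s_k,y_k)&\text{if }\langle s_k,y_k\rangle/\|s_k\|^2\ge\vartheta(\|g_k\|),\\ \tilde{\mathcal B}_k&\text{otherwise.}\end{cases} \tag{4}
$$

The constants $\chi_1,\chi_2\in(0,1)$ and $L_\beta>0$ are only required to exist and to be independent of $k$. The update is called *accepted* in the first case of (4) and *skipped* in the second. Lemma 4.1 shows that every $\mathcal B_k$ is symmetric positive definite. Throughout, the algorithm is assumed to generate an infinite sequence, since otherwise it has reached a stationary point.

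## 4 Global Convergence Analysis

The following two assumptions are those of [HAG18, Theorem 4.2]. They are used only in this section.

**Assumption 4.1.** *The set $\Omega=\{x: f(x)\le f(x_0)\}$ is compact.*

**Assumption 4.2.** *There is a constant $L_1$ such that $\|\mathcal T_\xi\operatorname{grad}f(x)-\operatorname{grad}f(R_x(\xi))\|\le L_1\|\xi\|$ whenever $x$ and $R_x(\xi)$ lie in $\Omega$.*

For a symmetric positive definite operator $B$ on an $n$-dimensional inner product space, and for a pair with $\langle s,y\rangle>0$, define

$$
\psi(B)=\operatorname{tr}B-\ln\det B-n,\qquad \phi(s,y)=t-1-\ln q,
\quad\text{where}\quad q=\frac{\langle s,y\rangle}{\|s\|^2},\quad t=\frac{\|y\|^2}{\langle s,y\rangle}.
$$

The Cauchy–Schwarz inequality gives $q\le t$. Since $\lambda-1-\ln\lambda\ge0$ for $\lambda>0$, both $\psi$ and $\phi$ are nonnegative. Both are invariant under isometries. Neither $\phi$ nor (1) changes when $s$ and $y$ are multiplied by a common nonzero factor.

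The identity in Lemma 4.1 is due to [BN89] and is written as in [Rod24, Lemma 2.1]. The proof below also yields the inequality that closes the global argument.

**Lemma 4.1.** *If $B$ is symmetric positive definite and $\langle s,y\rangle>0$, then $B_+=\mathrm{BFGS}(B,s,y)$ is symmetric positive definite, and*

$$
\psi(B_+)=\psi(B)-\phi(s,Bs)+\phi(s,y),\qquad \phi(s,Bs)\le\psi(B).
$$

*Proof.* Scale the pair so that $\|s\|=1$, and use an orthonormal basis whose first vector is $s$. The first two terms of (1) form the block matrix $0\oplus S$, where $S$ is the positive definite Schur complement of the $(1,1)$ entry of $B$. Hence $B_+=(0\oplus S)+yy^T/q$ has $(1,1)$ entry $q>0$ and the same Schur complement $S$. It is therefore positive definite, with $\det B_+=q\det S$ and $\operatorname{tr}B_+=t+\operatorname{tr}S$. Thus

$$
\psi(B_+)=\psi(S)+\phi(s,y),
$$

where $\psi(S)=0$ if $S$ is empty. The choice $y=Bs$ gives $B_+=B$, so $\psi(B)=\psi(S)+\phi(s,Bs)$. Both claims follow. □

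Put $\psi_k=\psi(\mathcal B_k)$ and $\phi_k=\phi(\eta_k,\mathcal B_k\eta_k)=\phi(\eta_k,-g_k)$. Because $\mathcal T_k$ is an isometry, $\psi(\tilde{\mathcal B}_k)=\psi_k$ and $\phi(s_k,\tilde{\mathcal B}_ks_k)=\phi_k$. Lemma 4.1 therefore gives

$$
\phi_k\le\psi_k,\qquad
\psi_{k+1}=\begin{cases}\psi_k-\phi_k+\phi(s_k,y_k)&\text{if the update is accepted,}\\ \psi_k&\text{if it is skipped.}\end{cases} \tag{5}
$$

Lemma 4.2 shows that the same number $\phi_k$ controls both line search conditions; compare [Rod24, Lemma 4.11 and Theorem 4.12].

**Lemma 4.2.** *Let $\chi=\frac12\min(\chi_1,\chi_2)$. For every $k$,*

$$
f(x_k)-f(x_{k+1})\ge\chi\,e^{-\phi_k}\|g_k\|^2. \tag{6}
$$

*Proof.* Let $q$ and $t$ belong to the pair $(\eta_k,-g_k)$. Since $h_k'(0)=\langle g_k,\eta_k\rangle$, the right sides of (2) and (3) are $\chi_1(q/t)\|g_k\|^2$ and $\chi_2(1/t)\|g_k\|^2$. The number $e^{-\phi_k}=qe^{1-t}$ is at most $q/t$, because $te^{1-t}\le1$. It is also at most $2/t$, because $q\le t$ and $t^2e^{1-t}\le4/e$. □

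Global convergence now follows from (5) and (6).

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold or, more generally, that $\|y_k\|\le L\|s_k\|$ for some $L$ and all large $k$. Then the iterates of Algorithm 1 satisfy*

$$
\liminf_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0.
$$

*Proof.* By (6), the iterates lie in $\Omega$. The two assumptions thus give the stated bound, with $L=L_1+L_\beta\max_\Omega\|\operatorname{grad}f\|$.

Suppose that $\|g_k\|\ge\delta>0$ for all $k$. For large $k$, an accepted pair $(s_k,y_k)$ has $q\ge\vartheta(\delta)$ and $t\le L^2/\vartheta(\delta)$. Hence $\phi(s_k,y_k)$ is bounded over the accepted updates. Since $f$ is bounded below, the left side of (6) tends to zero, so $\phi_k\to\infty$. By (5), $\psi_{k+1}\le\psi_k$ for all large $k$. Then $\phi_k\le\psi_k$ is bounded, a contradiction. □

## 5 Local Convergence Analysis

Section 5.1 states the assumptions. Section 5.2 derives them from those of [HAG18] and writes the method in a chart. The R-linear and superlinear rates are proved in Sections 5.3 and 5.4.

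### 5.1 Basic Assumptions and Definitions

Let $x^*$ be a local minimizer with positive definite Hessian. Fix a smooth chart in which $x^*=0$, and identify nearby points and their tangent vectors with their coordinates. The symbols $|\cdot|$, $\nabla f$ and $\nabla^2f$ denote the Euclidean norm and the arrays of partial derivatives in this chart. The matrix of the metric is $G(x)$. Near $x^*$, the norms $\|\cdot\|$ and $|\cdot|$ are uniformly equivalent, and $\operatorname{dist}(x,x^*)$ is comparable to $|x|$.

**Assumption 5.1.** *The function $f$ is $C^2$ near $x^*$, and $R$ is $C^2$. For some $\gamma\in(0,1]$, uniformly for $(x,\xi)$ near $(0,0)$,*

$$
\mathcal T_\xi=I+O(|\xi|),\qquad \nabla^2f(x)=\nabla^2f(0)+O(|x|^\gamma).
$$

**Assumption 5.2.** *$x_k\to x^*$ and $\|\xi_k\|\to0$.*

**Assumption 5.3.** *$\vartheta(t)\to0$ as $t\to0$.*

Assumption 5.3 is not listed in [HAG18], but it is used in the proof of Theorem 5.1 there, and it cannot be omitted. For example, take $f(x)=x^2/2$ on $\mathbb R$, $\mathcal B_0=2$, $\beta_k=1$, and $\vartheta(t)=2+t$ for $t>0$. Every update is skipped, and unit steps give $x_{k+1}=x_k/2$.

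The hypotheses of [HAG18, Theorem 5.3 and Corollary 5.2] include the following, for some neighborhood $\tilde\Omega$ of $x^*$. The labels in parentheses are those of that paper.

- **H.1** (Assumption 5.1). $f$ is $C^2$ on $\tilde\Omega$, $R$ is $C^2$, and $\|\mathcal T_\xi-\mathrm DR_x(\xi)\|=O(\|\xi\|)$ uniformly for $(x,\xi)$ near $(x^*,0)$.
- **H.2** (Assumptions 5.2, 5.3). There is $r>0$ such that, for each $x\in\tilde\Omega$, $R_x$ maps the open ball of radius $r$ diffeomorphically onto a set containing $\tilde\Omega$. Its inverse is written $R_x^{-1}$. For large $k$, $R_{x_k}([0,1]\xi_k)\subset\tilde\Omega$.
- **H.3** (A.1, A.2). $R_{x^*}([0,1]R_{x^*}^{-1}x)\subset\tilde\Omega$ for $x\in\tilde\Omega$. There is $a>0$ such that $\frac{d^2}{dt^2}f(R_x(t\xi))\ge a\|\xi\|^2$ on $[0,1]$ whenever $R_x([0,1]\xi)\subset\tilde\Omega$.
- **H.4** (A.3). There is $b>0$ such that $\|y_k\|^2\le b\langle s_k,y_k\rangle$ whenever $x_k,x_{k+1}\in\tilde\Omega$ and $\xi_k=R_{x_k}^{-1}x_{k+1}$.
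- **H.5** (Assumption 5.5). For $x\in\tilde\Omega$ and $\zeta=R_{x^*}^{-1}x$, $\ \|\operatorname{Hess}f(x)-\mathcal T_\zeta\operatorname{Hess}f(x^*)\mathcal T_\zeta^{-1}\|=O(\|\zeta\|^\gamma)$.

The proof in [HAG18] takes $\gamma=1$ and also uses a generalized triangle inequality (Assumption 5.4 there). Here any $\gamma\in(0,1]$ is allowed, and that inequality is not needed.

### 5.2 Preliminaries

Proposition 5.1 serves only to show that the results below cover the original setting.

**Proposition 5.1.** *Conditions H.1–H.5 imply Assumptions 5.1 and 5.2.*

*Proof.* Since $R$ is $C^2$, $\mathrm DR_x(\xi)=I+O(|\xi|)$, so H.1 gives $\mathcal T_\xi=I+O(|\xi|)$. The matrix of $\operatorname{Hess}f(x)$ is $G(x)^{-1}\nabla^2f(x)+O(|x|)$, because the Christoffel term is linear in $\nabla f(x)=O(|x|)$. Also $G(x)=G(0)+O(|x|)$ and $|R_{x^*}^{-1}x|=O(|x|)$. Hence H.5 gives the estimate for $\nabla^2f$, and Assumption 5.1 holds.

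Let $k$ be large. The identity $t\xi_k=R_{x_k}^{-1}(R_{x_k}(t\xi_k))$ holds while $\|t\xi_k\|<r$. By H.2 and continuity, it would persist at a first time $t\le1$ with $\|t\xi_k\|=r$. This is impossible, since $R_{x_k}^{-1}$ takes values in the open ball. Thus $\xi_k=R_{x_k}^{-1}x_{k+1}$, and H.4 gives $\|y_k\|\le b\|s_k\|$. By Theorem 4.1, $\liminf\|g_k\|=0$.

For $x\in\tilde\Omega$, put $\zeta=R_{x^*}^{-1}x$ and $m(t)=f(R_{x^*}(t\zeta))$. Then $m'(0)=0$, and H.3 gives

$$
\tfrac a2\|\zeta\|^2\le f(x)-f(x^*)\le m'(1)\le\|\operatorname{grad}f(x)\|\max_{\|v\|\le r}\|\mathrm DR_{x^*}(v)v\|.
$$

The decreasing sequence $f(x_k)$ therefore tends to $f(x^*)$, and $x_k\to x^*$. Finally, H.3 along $\xi_k$ gives

$$
0\ge f(x_{k+1})-f(x_k)\ge\langle g_k,\xi_k\rangle+\tfrac a2\|\xi_k\|^2,
$$

so $\|\xi_k\|\le2\|g_k\|/a\to0$. □

From now on Assumptions 5.1–5.3 are in force and $k$ is large. Subtract a constant from $f$ and change coordinates linearly so that $f(0)=0$ and $\nabla^2f(0)=I$. Then

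$$
f(x)=\tfrac12|x|^2+o(|x|^2),\qquad \nabla f(x)=x+o(|x|),\qquad R_x(\xi)=x+\xi+O(|\xi|^2). \tag{7}
$$

Let $T_k$ be the matrix of $\mathcal T_k$, and let $A_k$ be the symmetric positive definite matrix of the bilinear form $\langle\cdot,\mathcal B_k\cdot\rangle$. Thus $A_k\eta_k=-\nabla f(x_k)$. Put

$$
z_k=\beta_k^{-1}T_k^T\nabla f(x_{k+1})-\nabla f(x_k).
$$

Since $\mathcal T_k$ is an isometry, $\langle y_k,\mathcal T_kv\rangle=z_k^Tv$ and $\langle\mathcal T_kv,\tilde{\mathcal B}_k\mathcal T_kw\rangle=v^TA_kw$ for all $v,w$. Evaluating an accepted update on the pair $(\mathcal T_kv,\mathcal T_kw)$ gives

$$
T_k^TA_{k+1}T_k=A_k-\frac{A_k\xi_k\xi_k^TA_k}{\xi_k^TA_k\xi_k}+\frac{z_kz_k^T}{\xi_k^Tz_k}. \tag{8}
$$

The right side is the update (1) for the standard inner product of $\mathbb R^d$. Lemma 5.1 contains the only secant estimate that is needed.

**Lemma 5.1.** *Under Assumptions 5.1–5.3,*

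$$
|\xi_k|=O(|x_k|),\qquad z_k=\xi_k+O(|x_k|^\gamma|\xi_k|). \tag{9}
$$

*Moreover, all but finitely many updates are accepted, $\phi(s_k,y_k)=O(1)$, and $\operatorname{tr}A_k=O(k)$.*

*Proof.* From $f(x_{k+1})\le f(x_k)$ and (7), $|x_{k+1}|=O(|x_k|)$. Since $x_{k+1}-x_k=\xi_k+O(|\xi_k|^2)$ and $\xi_k\to0$, it follows that $|\xi_k|=O(|x_k|)$. Using $\beta_k^{-1}T_k^T=I+O(|\xi_k|)$ and integrating $\nabla^2f$ along the segment from $x_k$ to $x_{k+1}$ gives

$$
\begin{aligned}
z_k&=\nabla f(x_{k+1})-\nabla f(x_k)+O(|x_k||\xi_k|)\\
&=\big(I+O(|x_k|^\gamma)\big)(x_{k+1}-x_k)+O(|x_k||\xi_k|),
\end{aligned}
$$

which proves (9).

Consequently $\langle s_k,y_k\rangle=\xi_k^Tz_k=(1+o(1))|\xi_k|^2$ and $\|y_k\|=\max_{\|v\|=1}z_k^Tv=O(|\xi_k|)$, while $\|s_k\|=\|\xi_k\|$. For the pair $(s_k,y_k)$, therefore, $q$ is bounded away from zero and $t$ is bounded. Hence $\phi(s_k,y_k)=O(1)$, and the update is eventually accepted because $\vartheta(\|g_k\|)\to0$. By (1), $\operatorname{tr}\mathcal B_{k+1}\le\operatorname{tr}\mathcal B_k+t$, so $\operatorname{tr}\mathcal B_k=O(k)$. Since $v^TA_kv\le\|v\|^2\operatorname{tr}\mathcal B_k$, also $\operatorname{tr}A_k=O(k)$. □

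### 5.3 R-Linear Convergence Analysis

The linear rate is obtained by averaging (5) and (6), as in [Rod24, Section 4].

**Theorem 5.1.** *Under Assumptions 5.1–5.3, $|x_k|=O(\rho^k)$ for some $\rho\in(0,1)$.*

*Proof.* Sum (5) from a large index $K$ and use Lemma 5.1. This gives a constant $C$ with $\sum_{k=K}^{K+n-1}\phi_k\le Cn$ for all $n\ge1$. By Jensen's inequality, $\sum_{k=K}^{K+n-1}e^{-\phi_k}\ge ne^{-C}$.

By (7), there is $c>0$ with $\chi\|g_k\|^2\ge cf(x_k)\ge0$ for $k\ge K$. Hence (6) gives

$$
f(x_{k+1})\le(1-ce^{-\phi_k})f(x_k)\le\exp(-ce^{-\phi_k})f(x_k).
$$

Thus $f(x_{K+n})\le\exp(-ce^{-C}n)f(x_K)$, and the claim follows from (7). □

### 5.4 Superlinear Convergence Analysis

Theorem 5.2 is the main result of this section. Its proof applies Lemma 4.1 a second time, now to (8), as in the Euclidean result [BN89, Theorem 3.2]. The second conclusion is the Dennis–Moré condition [DM74] in the form stated in [HAG18, Theorem 5.3].

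**Theorem 5.2.** *Under Assumptions 5.1–5.3,*

$$
\eta_k=-x_k+o(|x_k|)\qquad\text{and}\qquad \|g_k+\operatorname{Hess}(f\circ R_{x_k})(0)\,\eta_k\|=o(\|\eta_k\|). \tag{10}
$$

*Proof.* Write $\hat\phi$ for $\phi$ computed with the standard inner product of $\mathbb R^d$, and put $\hat\phi_k=\hat\phi(\eta_k,A_k\eta_k)$. Lemma 4.1 and (8) give

$$
\psi(A_{k+1})=\psi(A_k)-\hat\phi_k+\hat\phi(\xi_k,z_k)+\big[\psi(A_{k+1})-\psi(T_k^TA_{k+1}T_k)\big]. \tag{11}
$$

The last two terms are summable. First, $-\ln q\le1/q-1$ gives $\hat\phi\le t-2+1/q$. By (9) and Theorem 5.1, therefore,

$$
\hat\phi(\xi_k,z_k)\le\frac{|z_k-\xi_k|^2}{\xi_k^Tz_k}=O(\rho^{2\gamma k}).
$$

Second, $T_k=I+O(|\xi_k|)=I+O(\rho^k)$, and $A_{k+1}$ is positive definite with trace $O(k)$. Hence the bracket in (11) equals

$$
\operatorname{tr}\big(A_{k+1}(I-T_kT_k^T)\big)+\ln\det(T_kT_k^T)=O(k\rho^k).
$$

Since $\psi\ge0$, summing (11) shows that $\sum_k\hat\phi_k<\infty$.

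Let $q_k\le t_k$ belong to the pair $(\eta_k,A_k\eta_k)$ in the standard inner product. Then $\hat\phi_k=(t_k-q_k)+(q_k-1-\ln q_k)$ is a sum of two nonnegative terms and tends to zero. Hence $q_k\to1$ and $t_k\to1$, so

$$
\frac{|\nabla f(x_k)+\eta_k|^2}{|\eta_k|^2}=\frac{|A_k\eta_k-\eta_k|^2}{|\eta_k|^2}=q_kt_k-2q_k+1\to0. \tag{12}
$$

With (7), this proves the first part of (10). The vector in the second part has coordinates

$$
G(x_k)^{-1}\big(\nabla f(x_k)+\nabla^2(f\circ R_{x_k})(0)\,\eta_k\big).
$$

By the chain rule, $\nabla^2(f\circ R_{x_k})(0)=\nabla^2f(x_k)+O(|\nabla f(x_k)|)\to I$. The second part thus also follows from (12). □

Acceptance of the unit step and superlinear convergence can be read off from (10).

**Corollary 5.1.** *Suppose that Assumptions 5.1–5.3 hold; in particular, it suffices that H.1–H.5 and Assumption 5.3 hold. Then, for every fixed $\chi_2\in(0,1/2)$, the step size $1$ satisfies (3) for all large $k$. If $\alpha_k=1$ is used for all large $k$, then*

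$$
\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0.
$$

*Proof.* By (7) and (10),

$$
R_{x_k}(\eta_k)=x_k+\eta_k+O(|\eta_k|^2)=o(|x_k|),
$$

which proves the last claim. It also gives $h_k(1)=o(|x_k|^2)$, while

$$
h_k(0)=\big(\tfrac12+o(1)\big)|x_k|^2,\qquad -h_k'(0)=-\nabla f(x_k)^T\eta_k=(1+o(1))|x_k|^2.
$$

Hence $(h_k(0)-h_k(1))/(-h_k'(0))\to1/2$, which proves the first claim. □

The bound $\chi_2<1/2$ does not restrict Algorithm 1, because decreasing $\chi_2$ preserves (3). The same computation gives $h_k'(1)=o(|x_k|^2)$. The unit step therefore eventually satisfies the Armijo condition with any constant below $1/2$, and the Wolfe curvature condition with any positive constant.

## 6 Conclusion

The global and local convergence theorems of [HAG18] follow from one potential identity, one decrease estimate and one secant estimate in a chart. In the Riemannian metric the transport leaves the potential unchanged, and this gives Theorems 4.1 and 5.1. In the inner product of the Hessian at the minimizer it changes the potential by a summable amount, and this gives Theorem 5.2. Under Assumptions 5.1–5.3, the local proof also covers every Hölder exponent in $(0,1]$, a case that [HAG18] states without proof.
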